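\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lm}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{teor}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{A one-step kernel estimator for NAR processes with hidden Markov switching:
asymptotic normality and efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the non-parametric estimation of the regression functions of a
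non-linear autoregression with Markov switching. The regimes are hidden, and the transition
matrix and the noise density are unknown. For hidden regimes, the central limit theorem of
Ferm\'in, R\'ios and Rodr\'iguez describes the iterations of an algorithm on a fixed sample.
We construct an explicit kernel estimator and prove a central limit theorem in the sample
size, around the true regression functions. It holds at every point, including points where
the functions cross. The limit covariance is given by the inverse of a local Fisher
information matrix. We show that it is optimal among regular estimators, even those that know
the transition matrix and the noise density.
\end{abstract}

\section{Introduction}

\subsection{Overview of the literature}

In a Markov switching non-linear autoregressive (MS-NAR) process, $Y_k$ is obtained by
applying one of $m$ functions $r_1,\ldots,r_m$ to $Y_{k-1}$ and adding noise. A Markov chain
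$\{X_k\}$ decides which function acts. Our concern is inference on the values $r_i(y)$ when the
chain is not observed and no parametric form is imposed.

Such models have been standard in econometrics since Hamilton \cite{Ham}. Their parametric
theory rests on the work of Bickel and Ritov \cite{BR96} for hidden Markov models (HMMs) and of
Douc, Moulines and Ryd\'en \cite{DMR} for autoregressions. For non-parametric HMMs, limit laws
and rates are given in \cite{GR,BJR,DGL}. These works use the conditional independence of the
observations given the regimes, which fails for an autoregression. Identifiability with
autoregressive dependence is studied in \cite{HS,FRR17,Bal}.

For independent regimes, Franke \textit{et al.} \cite{Fra} prove the consistency of a local
quasi-likelihood estimator. For mixtures of regressions with independent data, pointwise
asymptotic normality is obtained in \cite{HLW} for Gaussian errors and in \cite{BNV} for two
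components with symmetric errors. Crossings of the regression curves are a known difficulty in
that setting, see \cite{AY}. Huang, Ji and Yao \cite{HJY} give an EM-type kernel method for an
HMM whose means and variances are smooth functions of a covariate.

The closest work is that of Ferm\'in, R\'ios and Rodr\'iguez \cite{FRR17,FRR26}, who state two
central limit theorems in \cite{FRR26}. When the chain is observed, their Theorem 3.1 gives, for
the Nadaraya--Watson estimator with kernel $K$ and bandwidth $h$,
\begin{equation}\label{NW}
\sqrt{nh}\,\big(\hat r_i^{\,NW}(y)-r_i(y)\big)\to
\mathcal N\big(0,\sigma^2\|K\|_2^2/f_i(y)\big).
\end{equation}
Here $\sigma^2$ is the noise variance and $f_i$ is the design density in regime $i$. When the
chain is hidden, their Theorem 3.2 says that $\sqrt t(\bar\theta^t-\theta^*)$ is asymptotically
normal as $t\to\infty$, where $\bar\theta^t$ is the average of $t$ Robbins--Monro iterates. The
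sample size $n$ is fixed and the centre $\theta^*$ is a function of the sample. That theorem
therefore measures the simulation error of the algorithm, and leaves open the law of the error
with respect to $r_i(y)$. We know of no such limit law, and of no efficiency bound, for the
non-parametric MS-NAR model with hidden regimes.

\subsection{Contributions}

Let $r=(r_1,\ldots,r_m)^T$ and $r^h(y)=\int K(x)r(y+hx)\,dx$. From $Y_0,\ldots,Y_n$ alone we
construct an estimator such that
\begin{equation}\label{intro}
\sqrt{nh}\,\big(\hat r_n(y)-r^h(y)\big)\to\mathcal N\big(0,\|K\|_2^2\,J(y)^{-1}\big),
\qquad n\to\infty,
\end{equation}
where $J(y)$ is the local Fisher information of the observed process (Theorem \ref{T1}). The
only bias is the usual smoothing bias $r^h(y)-r(y)$. The result extends \eqref{NW} in the
following ways.
\begin{itemize}
\item The regimes, the transition matrix and the noise density are all unknown. Neither a good
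starting value nor the convergence of an algorithm is assumed.
\item The matrix $J(y)$ is invertible at every $y$, even where several $r_i$ coincide, and it is
estimated consistently. This gives confidence regions for $r(y)$.
\item The bandwidths $n^{-d}$, $1/5<d<1$, used in the proof of \eqref{NW} are allowed when the
noise density has two derivatives. With three derivatives the optimal order $n^{-1/5}$ is
allowed too.
\item The covariance in \eqref{intro} is optimal in the sense of the convolution and local
minimax theorems (Theorem \ref{T2}).
\end{itemize}

The method has two parts. A spectral identity, valid on a short interval where the $r_i$ are
distinct, produces observable substitutes for the regime indicators. These yield pilot
estimators whose integrated errors are negligible at the scale $(nh)^{-1/2}$. One local scoring
step then gives efficiency.

Several ideas are borrowed. Past and future observations serve as proxies for a latent state in
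\cite{HS,BJR}, and characteristic functions are used to remove an unknown translated density in
\cite{GR}. The spectral identity is a projective variant of the matrix pencil method
\cite{HuaS}. The two-norm control of the pilot is in the spirit of \cite{BR03}. The one-step
correction is due to Le Cam, and adaptation to the noise density in ordinary kernel regression
is obtained in \cite{LX}. Efficiency through slowly refined partitions appears in
\cite{Cha,GRV,MR}. The passage from complete to observed likelihood ratios follows the idea of
\cite{LY}.

Section \ref{S2} sets out the conditions on the model. Section \ref{S3} defines the estimator
and states the results. Section \ref{S4} gives an example and the limitations. All proofs are in
Section \ref{S5}.

\section{Preliminary}\label{S2}

The model is
\begin{equation}\label{model}
Y_k=r_{X_k}(Y_{k-1})+e_k ,
\end{equation}
where $\{X_k\}$ is a Markov chain on $\{1,\ldots,m\}$ with transition matrix $A=(a_{ij})$. The
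$e_k$ are i.i.d., independent of the chain and of the earlier observations. The number $m\ge2$
is known. The letter $C$ denotes constants, and $Y_{a:b}=(Y_a,\ldots,Y_b)$.

\subsection{Stability and regularity}

\begin{enumerate}
\item[\bf E1] $A$ is irreducible and aperiodic, with invariant law $\mu$.
\item[\bf E2] $|r_i(y)|\le\rho_i|y|+b_i$ for positive constants with
$\sum_i\mu_i\log\rho_i<0$.
\item[\bf E3] $e_1$ has mean zero, finite variance and an everywhere positive density $\Phi$.
\item[\bf R1] For some integer $s\ge2$, $\Phi$ is of class $C^s$ and
$\Phi,\Phi',\ldots,\Phi^{(s)}$ are bounded. With $\ell=-\Phi'/\Phi$, the information
$I_\Phi=\int\ell^2\Phi$ is finite.
\item[\bf R2] There is $c_0>0$ such that, for all $x\ge2$, on $[-x,x]$ we have
$\Phi\ge\exp(-x^{c_0})$ and each $r_i$ is Lipschitz with constant $\exp(x^{c_0})$.
\end{enumerate}
These five conditions are in force throughout. Gaussian and logistic noise, and Student noise
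with more than two degrees of freedom, are allowed.

\begin{lema}\label{Lerg}
The chain $(X_k,Y_k)$ has a unique invariant law. Its stationary version is geometrically
$\beta$-mixing, and $\E|Y_0|^\delta<\infty$ for some $\delta>0$. If continuous functions
$r^{(n)}$ converge uniformly to $r$, the corresponding invariant laws converge in total
variation.
\end{lema}
The first two assertions are essentially those of Yao and Attali \cite{YA}. From now on the
process is stationary and indexed by $\mathbb Z$, and $Y$ denotes the whole observed path.

\subsection{Probability density}

Let $f_j(u)\,du=\P(Y_0\in du,X_1=j)$, so that
\begin{equation}\label{fj}
f_j(u)=\E\big[\Phi(u-r_{X_0}(Y_{-1}))\,a_{X_0j}\big].
\end{equation}
The row vector $f=(f_1,\ldots,f_m)$ is positive, bounded and Lipschitz, and $p=\sum_jf_j$ is the
density of $Y_0$. Put $G(v,u)=\diag\big(\Phi(u-r_j(v))\big)_j$. The row vector of densities of
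$(Y_{-L:-1}=v,\,Y_0=u,\,X_1=j)$ is
\begin{equation}\label{pL}
p_L(v,u)=f(v_1)G(v_1,v_2)A\cdots G(v_L,u)A,\qquad p_0=f .
\end{equation}

We fix the following version $\P_u$ of the conditional law given $Y_0=u$. The stationary law of
$\{X_k,Y_{k-1}\}_{k\le0}$ is reweighted by $\Phi(u-r_{X_0}(Y_{-1}))/p(u)$, and the process then
continues from $(X_0,u)$ according to \eqref{model}.

\subsection{Mixing}\label{Smix}

Two standard facts on the coefficients $\beta_k$ will be used, see \cite{Dou}. The joint law of
$N$ blocks of the process, separated by gaps of at least $k$, is within $N\beta_k$ in total
variation of the product of their laws. Two variables bounded by $1$ and separated by such a gap
have covariance at most $4\beta_k$ in absolute value. For gaps of order $\log^2n$, the
coefficient $\beta_k$ is smaller than every negative power of $n$.

\subsection{Identifiability}

\begin{enumerate}
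\item[\bf I1] $A$ is invertible.
\item[\bf I2] At some point $u_0$, the values $r_1(u_0),\ldots,r_m(u_0)$ are distinct.
\item[\bf I3] For some $L$ and $u$, the vectors $p_L(v,u)$, $v\in\R^L$, span $\R^m$.
\end{enumerate}
The estimator does not use $u_0$, $L$ or $u$. By \eqref{pL} and I1, if I3 holds for $(L,u)$, then
it holds for $L+1$ at every point. The next lemma shows that I3 follows from I1--I2 outside a
narrow family. Call a pair $i\ne j$ \emph{exceptional} if $r_i$ is not constant, $r_i-r_j$ is a
constant $a$, and $\log\Phi(\cdot+a)-\log\Phi$ is affine.

\begin{lema}\label{Lrank}
Assume I1--I2. If there is no exceptional pair, I3 holds. It also holds if all $a_{ij}$ are
positive and the functions in every exceptional pair are unbounded.
\end{lema}

\begin{rem}
Thus I3 can fail only if two non-constant regression functions are parallel and, in addition,
$\Phi$ is a Gaussian density times a periodic function. When all $a_{ij}>0$, it holds for every
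linear model satisfying I1--I2.
\end{rem}

\section{Main results}\label{S3}

\subsection{Assumptions and construction of the estimator}

The kernel and the bandwidth $h=h_n$ always satisfy the following conditions.
\begin{enumerate}
\item[\bf B1] $K$ is Lipschitz, has compact support, and $\int K=1$.
\item[\bf S1] $n^{-1+\varepsilon}\le h\le n^{-1/(2s+1)-\varepsilon}$ for some $\varepsilon>0$ and
all large $n$.
\end{enumerate}
Fix an even $C^2$ function $\kappa$ supported in $[-1,1]$, with $\int\kappa=1$ and vanishing
moments of orders $1,\ldots,s-1$. Write $\kappa_b=b^{-1}\kappa(\cdot/b)$ and
\[
b=n^{-1/4},\qquad b'=n^{-1/(2s+1)},\qquad \eta=n^{-s/(2s+1)},\qquad
l=\big\lceil\sqrt{\log\log n}\,\big\rceil,\qquad R=2^l .
\]
We write $\xi_n=\tO(a_n)$ if $n^{-\epsilon}\xi_n/a_n\to0$ in probability for every $\epsilon>0$.
Then
\begin{equation}\label{slack}
\exp(R^c)=\tO(1)\ \mbox{ for every }c,\qquad \sqrt{nh}\;\tO(\eta)=o_\P(1).
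\end{equation}

Let $F$ be a function of finitely many coordinates of $Y$. Its \emph{local moment} is
$\lm F(u)=p(u)\E_uF$. Let $\hat\E_1F$ and $\hat\E_2F$ be the averages of its time shifts by
$k\in[n/5,2n/5]$ and by $k\in[3n/5,4n/5]$ respectively. The empirical local moments are
\[
\lm F_a(u)=\hat\E_a\big[F\,\kappa_b(Y_0-u)\big],\qquad a=1,2 .
\]

An \emph{anchor} consists of an integer $L\ge1$, boxes $B_1,\ldots,B_m\subset\R^L$ with rational
corners, a non-degenerate compact interval $I$ with rational ends, and a rational $\tau>0$.
Enumerate the anchors by $\alpha=1,2,\ldots$ in such a way that $L\le\alpha$. Given an anchor,
let $W$ be the column vector of the indicators $\one\{Y_{-L:-1}\in B_a\}$, let $P(u)$ be the
$m\times m$ matrix with rows $\int_{B_a}p_L(v,u)\,dv$, and put
\[
N_k(u)=\lm{We^{\ii k\tau Y_1}}(u),\qquad k=0,\ldots,m+1 .
\]
For any $N=(N_0,\ldots,N_{m+1})\in(\mathbb C^m)^{m+2}$, define
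\begin{gather*}
H=[N_0,\ldots,N_{m-1}],\quad H'=[N_1,\ldots,N_m],\quad x=H^{-1}N_m,\quad x'=H'^{-1}N_{m+1},\\
\Theta(N)=H'\diag(x'_k/x_k)\,H^{-1}.
\end{gather*}
Let $\mathcal O$ be the open set where $\Theta(N)$ is defined and has $m$ distinct eigenvalues.
The \emph{margin} of the anchor is
$d_\alpha=\inf_{u\in I}\min\{1,\mathrm{dist}(N(u),\mathcal O^c)\}$.

Finally, let $Y^*_k=(Y_{k-l:k-1},Y_{k+1:k+l})$, and cut $[-R,R)^{2l}$ into cubes $c$ of side
$1/R$. Their number is $\tO(1)$. For $u\in\R$ and $\theta\in\R^m$, put
\begin{equation}\label{pic}
\pi_c(u,\theta)=\int_c p_l(v_{-l:-1},u)\,\diag\big(\Phi(v_1-\theta_j)\big)\,
AG(v_1,v_2)\cdots AG(v_{l-1},v_l)\,\one\;dv ,
\end{equation}
where $\one=(1,\ldots,1)^T$. Thus $\pi_c(u,r(u))=p(u)\P_u(Y_0^*\in c)$.

The estimator is computed in three steps. It is set to zero if one of them is undefined.
\begin{description}
\item[Step 0.] For each $\alpha\le\log n$ compute $\hat N_k=\lm{We^{\ii k\tau Y_1}}_1$ and the
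corresponding margin $\hat d_\alpha$. Keep the first anchor that maximizes
$\hat d_\alpha/\alpha$. Label the eigenprojectors $\hat\Pi_j(u)$ of $\Theta(\hat N(u))$
continuously in $u\in I$, and let $\tilde P(u)$ have columns
$\mathrm{Re}\,[\hat\Pi_j(u)\hat N_0(u)]$. On $I$, put $\check r=\tilde P^{-1}\lm{WY_1}_1$. Define
a column vector and a row vector by
\[
U_1=\frac{\one_I(Y_0)}{|I|}\,\tilde P(Y_0)^{-1}W,\qquad
V_1=\one_I(Y_0)\,\mathrm{Re}\big[(e^{\ii k\tau Y_1})_{k=0}^{m-1}\,\hat H(Y_0)^{-1}\big]
\tilde P(Y_0).
\]
Their time shifts $U_k$ and $V_k$ act as substitutes for the indicators of $X_k$.

\item[Step P.] Let $\tilde A$ be the matrix $\hat\E_2[U_0V_1]$ with each row divided by its sum.
The other pilot estimators are
\begin{gather*}
\tilde\Phi(x)=\frac1m\sum_{i=1}^m\hat\E_2\big[U_{1,i}\,\kappa_{b'}(Y_1-\check r_i(Y_0)-x)\big],\\
\tilde r(u)=\tilde A^{-1}\diag\big(\lm{U_0}_2(u)\big)^{-1}\lm{U_0Y_1}_2(u),\qquad
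\tilde f_j(u)=\frac{\big(\lm{V_2}_2(u)\tilde A^{-1}\big)_j}
{\int_I\tilde\Phi(v-\tilde r_j(u))\,dv}.
\end{gather*}

\item[Step S.] Define $\tilde\pi_c$ by inserting $\tilde f,\tilde r,\tilde A,\tilde\Phi$ in
\eqref{pL} and \eqref{pic}. At the point $(y,\tilde r(y))$, compute
$\tilde T_c=\nabla_\theta\tilde\pi_c/\tilde\pi_c$ and
$\tilde J(y)=\sum_c\tilde\pi_c\tilde T_c\tilde T_c^T$. With
\[
\hat\pi_c=\frac1{(n-2l+1)h}\sum_{k=l}^{n-l}K\Big(\frac{Y_k-y}h\Big)\one\{Y_k^*\in c\},
\]
the estimator is
\begin{equation}\label{est}
\hat r_n(y)=\int K(x)\tilde r(y+hx)\,dx+\tilde J(y)^{-1}\sum_c\tilde T_c
\Big[\hat\pi_c-\int K(x)\tilde\pi_c\big(y+hx,\tilde r(y+hx)\big)dx\Big].
\end{equation}
\end{description}

\subsection{Asymptotic normality: partially observed data case}

The complete-data score is the vector $S=\big(\one\{X_1=i\}\ell(e_1)\big)_{i}$. Its projection
$\bar S=\E_y[S\mid Y]$ and the \emph{local information} are
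\begin{equation}\label{J}
\bar S_i=\P_y(X_1=i\mid Y)\,\ell\big(Y_1-r_i(y)\big),\qquad J(y)=p(y)\,\E_y[\bar S\bar S^T].
\end{equation}

\begin{teor}\label{T1}
Assume E1--E3, R1--R2, I1--I3, B1 and S1. There are random permutations of the labels, which do
not depend on $y$, after which the following holds for every $y\in\R$. The matrix $J(y)$ is
positive definite, $\tilde J(y)\to J(y)$ in probability, and
\[
\sqrt{nh}\,\big(\hat r_n(y)-r^h(y)\big)\to\mathcal N\big(0,\|K\|_2^2\,J(y)^{-1}\big).
\]
\end{teor}

The permutation is unavoidable, since the law of $Y$ does not depend on the names of the regimes.
Taylor's formula for $r^h(y)-r(y)$ gives at once the following consequences.

\begin{coro}\label{Cor}
Assume in addition that $K$ is even and that $r$ is $C^2$ near $y$.
\begin{itemize}
\item[i)] If $h=n^{-d}$ with $1/5<d<1$, then
$\sqrt{nh}\,\|K\|_2^{-1}\tilde J(y)^{1/2}\big(\hat r_n(y)-r(y)\big)\to\mathcal N(0,\Id)$.
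\item[ii)] If $s\ge3$ and $h=an^{-1/5}$, then
\[
n^{2/5}\big(\hat r_n(y)-r(y)\big)\to
\mathcal N\Big(\frac{a^2}2\,r''(y)\int x^2K(x)\,dx,\ \frac{\|K\|_2^2}a\,J(y)^{-1}\Big).
\]
\end{itemize}
\end{coro}

The proof of Theorem \ref{T1} uses three lemmas. The first recovers $P$ without knowledge of
$\Phi$. Put $\varphi_k=\E e^{\ii k\tau e_1}$ and $z_j=e^{\ii\tau r_j(u)}$.

\begin{lema}\label{Lspec}
If $N(u)\in\mathcal O$, then $P(u)$ is invertible and
\[
\Theta(N(u))=\frac{\varphi_{m+1}}{\varphi_m}\,P(u)\diag(z_j)P(u)^{-1}.
\]
The columns of $P(u)$ are the images of $N_0(u)$ under the eigenprojectors of this matrix. Under
I1--I3, some anchor has a positive margin.
\end{lema}

The second controls the pilot in two norms. Call a deterministic function $g$ \emph{tame} on an
interval if its supremum norm and its Lipschitz constant there are $\tO(1)$. Both the function
and the interval may depend on $n$. For tame $g$, write $\tilde g\approx g$ if, on that interval,
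\[
\sup|\tilde g-g|=\tO(\eta^{1/2})\qquad\mbox{and}\qquad
\sup_{u,u'}\Big|\int_u^{u'}(\tilde g-g)\Big|=\tO(\eta).
\]

\begin{lema}\label{Lpilot}
Assume I1--I3. After a permutation of the labels, $\tilde A-A=\tO(\eta)$, and
$\tilde r\approx r$ and $\tilde f\approx f$ on $[-R,R]$. Moreover $\tilde\Phi-\Phi=\tO(\eta)$ and
$\tilde\Phi'-\Phi'=\tO(\eta^{1/2})$ uniformly on $[-\log n,\log n]$.
\end{lema}

The third shows that the cubes lose no information in the limit. Let
$T_c=\nabla_\theta\pi_c/\pi_c$ and $J_n=\sum_c\pi_cT_cT_c^T$, evaluated at $(y,r(y))$. Put
$T^{(k)}=\sum_cT_c\one\{Y_k^*\in c\}$. For a Lipschitz function $g:\R\to\R^m$ with compact
support, let $g_k=g((Y_k-y)/h)$ and
\[
\Delta_n(g)=\frac1{\sqrt{nh}}\sum_{k=l}^{n-l}\big(g_k^TT^{(k)}-\E\,g_k^TT^{(k)}\big),\qquad
\sigma_g^2=\int g(x)^TJ(y)g(x)\,dx .
\]

\begin{lema}\label{Linfo}
We have $\max_c\big(|T_c|+1/\pi_c(y,r(y))\big)=\tO(1)$. Moreover $T^{(0)}\to\bar S$ in
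$L^2(\P_y)$, $J_n\to J(y)$, and $\Delta_n(g)\to\mathcal N(0,\sigma_g^2)$ with convergence of the
variance. Under I1 and I3, $J(y)$ is positive definite.
\end{lema}

\subsection{Efficiency: partially observed data case}

For $g$ as above, put $r_g=r+(nh)^{-1/2}g((\cdot-y)/h)$. Let $\P_{n,g}$ be the stationary law of
$Y_{0:n}$ with regression functions $r_g$ and the same $A$ and $\Phi$.

\begin{teor}\label{T2}
Assume E1--E3, R1--R2, B1 and S1.
\begin{itemize}
\item[i)] Under $\P_{n,0}$,
$\ \log(d\P_{n,g}/d\P_{n,0})=\Delta_n(g)-\frac12\sigma_g^2+o_\P(1)$.
\end{itemize}
Assume also I1--I3, and let $\mathcal N_*=\mathcal N(0,\|K\|_2^2J(y)^{-1})$.
\begin{itemize}
\item[ii)] The estimator of Theorem \ref{T1} is regular: for every $g$,
$\sqrt{nh}\,(\hat r_n(y)-r_g^h(y))\to\mathcal N_*$ under $\P_{n,g}$.
\item[iii)] Let $\vartheta_n$ be any estimator based on $Y_{0:n}$, possibly using $A$ and $\Phi$.
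If $\sqrt{nh}\,(\vartheta_n-r_g^h(y))$ has the same limit law under all $\P_{n,g}$, then that law
is the convolution of $\mathcal N_*$ with a probability measure. Without this assumption, for
every loss $w\ge0$ with closed, convex and symmetric sublevel sets,
\[
\sup_{\mathcal T}\,\liminf_{n\to\infty}\,\max_{g\in\mathcal T}\,
\E_{n,g}\,w\big(\sqrt{nh}\,(\vartheta_n-r_g^h(y))\big)\ge\int w\,d\mathcal N_*,
\]
where $\mathcal T$ ranges over the finite sets of perturbations $g$.
\end{itemize}
\end{teor}

The proof rests on the fact that distant regimes carry no additional information. Choose
continuous functions $\ell_a$, $a\ge1$, with $|\ell_a|\le a$, $\E\ell_a(e_1)=0$ and
$\ell_a\to\ell$ in $L^2(\Phi)$. Let $S^a$ be $S$ with $\ell_a$ in place of $\ell$. For a fixed
$C_0>0$, put $\|\xi\|_h^2=h^{-1}\E\big[|\xi|^2\one\{|Y_0-y|\le C_0h\}\big]$.

\begin{lema}\label{Lgenie}
Let $M\to\infty$ and $j_n\to\infty$ with $n$. Then
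$\|\E[S^M\mid\mathcal G]-T^{(0)}\|_h\to0$, uniformly over the $\sigma$-fields $\mathcal G$ with
$\sigma(Y_{-j_n:j_n})\subset\mathcal G\subset\sigma(Y;\,X_k,|k|\ge j_n)$.
\end{lema}

\begin{rem}
Jensen's inequality gives $J(y)\le I_\Phi\diag(f_i(y))$. For Gaussian noise the inverse of the
right-hand side is $\diag(\sigma^2/f_i(y))$, as in \eqref{NW}. The difference
$p(y)\E_y\Var(S\mid Y)$ is the information lost by hiding the regimes.
\end{rem}

\begin{rem}
Condition I1 cannot simply be dropped. If the regimes are independent and $r_i(y)=r_j(y)$, then
$\bar S_i/\mu_i=\bar S_j/\mu_j$, so $J(y)$ is singular. By Theorem \ref{T2} i), arbitrarily large
perturbations $g$ with values in its kernel are then asymptotically undetectable.
\end{rem}

\section{Example and discussion}\label{S4}

\subsection{An example with crossing regression functions}

The simulations of \cite{FRR26} use Gaussian noise, $a_{ii}=0.95$, $a_{ij}=0.025$ for $i\ne j$,
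and
\[
r_1(y)=0.7y+2e^{-25y^2},\qquad r_2(y)=\frac2{1+e^{10y}}-1,\qquad r_3(y)=-2\cos y-1 .
\]
Conditions E1--E3 and R1--R2 hold for every $s$, with $\rho_i=0.7$. The eigenvalues of $A$ are
$1$ and $0.925$, and $r(0)=(2,0,-3)^T$. No two of the functions differ by a constant, so Lemma
\ref{Lrank} gives I3. Both theorems therefore apply at every $y$, including the intersections at
which \cite{FRR26} reports classification difficulties.

\subsection{Limitations and perspectives}

\paragraph{Assumptions.}
The moment conditions are weaker than those used for \eqref{NW}. On the other hand R1--R2 are
global conditions, whereas \eqref{NW} needs smoothness only near $y$. They enter because the
regime is inferred from neighbouring observations, which may lie anywhere. Models that violate I3
are not covered by Theorem \ref{T1}.

\paragraph{Meaning of efficiency.}
Theorem \ref{T2} compares estimators of $r^h(y)$, that is, estimators with the same kernel bias.
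It also shows that the rate in Corollary \ref{Cor} ii) is optimal for $r(y)$ itself. Indeed, for
$h=n^{-1/5}$ and smooth $g$, the laws $\P_{n,g}$ and $\P_{n,0}$ are contiguous, $r_g-r$ has a
bounded second derivative, and $r_g(y)-r(y)=n^{-2/5}g(0)$.

\paragraph{Computation.}
The tuning sequences were chosen for the proofs, and no claim is made about finite samples. The
estimator \eqref{est} differs from the Robbins--Monro limit $\theta^*$ of \cite{FRR26}, whose law
as $n\to\infty$ remains open. The lower bound of Theorem \ref{T2} applies to it as to any
estimator.

\section{The proofs}\label{S5}

\noindent{\bf Proof of Lemma \ref{Lerg}.}
The Perron root of the matrix $(a_{ij}\rho_j^\delta)$ equals $1$ at $\delta=0$, where its
derivative is $\sum_j\mu_j\log\rho_j<0$. Choose $\delta\in(0,1)$ for which this root is
$\varrho<1$, and let $w$ be a positive right eigenvector. For the transition kernel $\mathcal Q$
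of $(X_k,Y_k)$ and $\mathcal L(i,u)=1+w_i|u|^\delta$, conditions E2--E3 give
\begin{equation}\label{drift}
\mathcal Q\mathcal L\le\varrho\mathcal L+C .
\end{equation}
If $A^{k_0}$ has positive entries, the $k_0$-step transition density is bounded below by a
positive constant on each compact set. So the chain is irreducible and aperiodic, and the sublevel
sets of $\mathcal L$ are small. By \cite[Theorem 15.0.1]{MT} there is a unique invariant law
$\varpi$, and $\|\mathcal Q^k(z,\cdot)-\varpi\|_{TV}\le C\mathcal L(z)\zeta^k$ with $\zeta<1$.
Also $\varpi(\mathcal L)\le C/(1-\varrho)$ by \eqref{drift}. Integrating in $z$ gives
$\beta_k\le C\zeta^k$.

The kernels $\mathcal Q_n$ of the perturbed models satisfy \eqref{drift} with common constants,
so their invariant laws satisfy $\varpi_n(\mathcal L)\le C$. Translation is continuous in $L^1$,
hence $\epsilon_n=\sup_z\|\mathcal Q_n(z,\cdot)-\mathcal Q(z,\cdot)\|_{TV}\to0$. Therefore
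$\|\varpi_n-\varpi\|_{TV}=\|\varpi_n\mathcal Q_n^k-\varpi\|_{TV}\le k\epsilon_n+C\zeta^k$. Let
$n\to\infty$ and then $k\to\infty$. \cqd

\noindent{\bf Proof of Lemma \ref{Lrank}.}
The span of the vectors $p_L(v,u)$, $v\in\R^L$, increases with $L$, because $p_L$ is a marginal
of $p_{L+1}$. Let $\mathcal V(u)$ be its eventual value. By \eqref{pL},
$\mathcal V(v)G(v,u)A\subset\mathcal V(u)$ for all $u,v$. These matrices are invertible, so all the
spaces have the same dimension and the inclusion is an equality. Hence
\begin{equation}\label{Vv}
\mathcal V(v)=\mathcal V(0)\,G(0,u)G(v,u)^{-1}\qquad\mbox{for all }u,v .
\end{equation}
It follows that $\mathcal V(0)$ is invariant under the diagonal matrices
\[
\Gamma(v,u)=G(0,u)G(v,u)^{-1}G(v,0)G(0,0)^{-1}.
\]
Say that $i$ and $j$ are tied if $\Gamma_{ii}\equiv\Gamma_{jj}$. The algebra generated by the
$\Gamma(v,u)$ contains the coordinate projection on each class $\mathcal C$ of tied indices. Thus
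$\mathcal V(0)$, and by \eqref{Vv} each $\mathcal V(v)$, is the direct sum of its projections
$\mathcal V_{\mathcal C}(v)$.

Let $i\ne j$ be tied and let $\lambda=\log\Phi$, which has polynomial growth by R1--R2. For fixed
$v$, the function $\nu*\lambda$ is constant, where
$\nu=\delta_{r_i(0)}-\delta_{r_i(v)}-\delta_{r_j(0)}+\delta_{r_j(v)}$. Suppose that the first
moment of $\nu$ is not zero. Take a Schwartz probability density $\psi$ whose Fourier transform is
supported in a compact interval on which $\hat\nu$ vanishes only at $0$. Then the Fourier
transform of $\lambda*\psi$ is supported at $0$, so $\lambda*\psi$ is a polynomial. Convolution
with $\nu$ lowers a positive degree by exactly one, so this polynomial is affine. But Jensen's
inequality gives $e^{\lambda*\psi}\le\Phi*\psi\in L^1$, a contradiction.

Therefore $r_i-r_j$ is a constant $a$, and $a\ne0$ by I2. With
$\chi=\lambda(\cdot+a)-\lambda$, the tie gives $\chi'(u-r_i(v))=\chi'(u-r_i(0))$ for all $u,v$. If
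$r_i$ is not constant, $\chi'$ has an interval of periods, so $\chi$ is affine and the pair is
exceptional. The slope of $\chi$ is then non-zero, since $\Phi$ is integrable.

If $\mathcal C$ is a singleton or consists of constant functions, the matrix in \eqref{Vv} is
scalar on $\mathcal C$, so $\mathcal V_{\mathcal C}(v)$ does not depend on $v$. Any other class
consists of exceptional pairs, and can occur only under the second hypothesis of the lemma. Fix
$i$ in such a class. On $\mathcal C$, the matrix in \eqref{Vv} is proportional to
$\diag(e^{\gamma_j(r_i(v)-r_i(0))})$, and the $\gamma_j$ are distinct because their differences are
the slopes just considered. If a vector $x\ne0$ in $\R^{\mathcal C}$ were orthogonal to
$\mathcal V_{\mathcal C}(0)$, then $f(v)\in\mathcal V(v)$ would give
\[
\sum_{j\in\mathcal C}x_jf_j(v)e^{-\gamma_j(r_i(v)-r_i(0))}=0\qquad\mbox{for all }v .
\]
By \eqref{fj} the ratios $f_j/f_k$ are bounded. So one term dominates along a sequence with
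$r_i(v)\to+\infty$ or $r_i(v)\to-\infty$, which is impossible. Hence
$\mathcal V_{\mathcal C}(v)=\R^{\mathcal C}$ for all $v$.

In all cases $\mathcal V(v)=\mathcal V$ does not depend on $v$. The space $\mathcal VA^{-1}$
contains $f(u_0)G(u_0,u)$ for every $u$. These vectors span $\R^m$, since distinct translates of a
density are linearly independent. \cqd

\noindent{\bf Proof of Lemma \ref{Lspec}.}
Conditioning on $X_1$ gives $N_k=\varphi_kP\,(z_j^k)_j$. Let $\mathsf V=(z_j^k)$, $0\le k<m$, be
the Vandermonde matrix. Then
\[
H=P\,\mathsf V\diag(\varphi_0,\ldots,\varphi_{m-1}),\qquad
H'=P\diag(z_j)\,\mathsf V\diag(\varphi_1,\ldots,\varphi_m).
\]
If $N\in\mathcal O$, all these factors are invertible. With $\gamma=\mathsf V^{-1}(z_j^m)_j$ we get
$x_k=\varphi_m\gamma_k/\varphi_k$ and $x_k'=\varphi_{m+1}\gamma_k/\varphi_{k+1}$. Thus
$x'_k/x_k=(\varphi_{m+1}/\varphi_m)(\varphi_k/\varphi_{k+1})$, and the formula for $\Theta$
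follows. The statement on the columns follows from $N_0=P\one$.

By I1 and I3 there are $L\ge1$ and $m$ points $v$ at which the vectors $p_L(v,u_0)$ form a basis.
By continuity, small rational boxes around these points make $P(u_0)$ invertible. For small $\tau$,
the numbers $\varphi_0,\ldots,\varphi_{m+1}$ are non-zero and, by I2, the $z_j$ at $u_0$ are
distinct. The $\gamma_k$ are also non-zero, because
$\zeta^m-\sum_k\gamma_k\zeta^k=\prod_j(\zeta-z_j)$ tends to $(\zeta-1)^m$ as $\tau\to0$. So
$N(u_0)\in\mathcal O$, and a small interval $I$ around $u_0$ gives a positive margin. \cqd

The remaining proofs use three tools.

\begin{lema}\label{Lcalc}
Let $\tilde g\approx g$, possibly vector valued, on an interval of length $\tO(1)$.
\begin{itemize}
\item[i)] $\int w(\tilde g-g)=\tO(\eta)$, uniformly over the functions $w$ whose supremum norm and
total variation are bounded by a given $\tO(1)$ sequence.
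\item[ii)] Suppose that $\Psi$ and its derivatives of orders one and two are uniformly $\tO(1)$
within distance $\delta_n$ of the range of $g$, where $1/\delta_n=\tO(1)$. Then
$\Psi(\tilde g)\approx\Psi(g)$, uniformly over the functions $\Psi$ with the same bounds.
\end{itemize}
\end{lema}

\noindent{\bf Proof.}
Part i) is integration by parts. For ii), Taylor's formula gives
$\Psi(\tilde g)-\Psi(g)=D\Psi(g)(\tilde g-g)+\tO(\eta)$ uniformly. The function $D\Psi(g)$ is tame,
so i) applies. \cqd

\begin{lema}\label{Lemp}
Consider deterministic functions $F=F_n$ of $Y_{-k:k}$, with $k\le2\log n$, and let $a\in\{1,2\}$.
\begin{itemize}
\item[i)] For a family of at most $n^C$ functions with $|F|\le M_n$ and $\E F^2\le v_n$,
\[
\max_F|\hat\E_aF-\E F|=\tO\big(\sqrt{v_n/n}+M_n/n\big).
\]
\item[ii)] Suppose that $\E[F^2\one\{|Y_0|\le R+1\}]=\tO(1)$, and that $\lm F=g+\tO(\eta)$ uniformly
on $[-R-1,R+1]$ with $g$ tame there. Then $\lm F_a\approx g$ on $[-R,R]$.
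\end{itemize}
\end{lema}

\noindent{\bf Proof.}
i) Split the time indices into residue classes modulo $\lceil\log^2n\rceil$. By Section
\ref{Smix}, the blocks in each class may be treated as independent, at a total cost $o(1)$ in
probability. Bernstein's inequality and a union bound give the claim.

ii) We may assume that $F=0$ when $|Y_0|>R+1$. Put $\Xi(x)=(\hat\E_a-\E)[F\one\{Y_0\le x\}]$. We
first show that $\sup|\Xi|=\tO(n^{-1/2})$, and for this we may take $F\ge0$. The variable
$F\one\{F>\sqrt n\}$ has mean at most $\E F^2/\sqrt n$, so by Markov's inequality it contributes
$\tO(n^{-1/2})$ uniformly in $x$. To the rest apply i) on a grid of mesh $1/n$. Between grid points
use monotonicity and
$\E[F\one\{x<Y_0\le x+1/n\}]\le(\|\Phi\|_\infty\E F^2/n)^{1/2}$.

Now $\lm F_a-\kappa_b*\lm F=(\kappa_b*\Xi)'$. This function is uniformly
$\tO(n^{-1/2}/b)=\tO(n^{-1/4})$, and its integrals over intervals are $\tO(n^{-1/2})$. Next,
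$\kappa_b*g-g=\tO(b)$ uniformly. If $\mathsf g'=g$, then
$\kappa_b*\mathsf g-\mathsf g=\tO(b^2)$ because $\kappa$ is even. So the integrals of
$\kappa_b*g-g$ over intervals are $\tO(b^2)$. Finally $b^2=n^{-1/2}\le\eta$. \cqd

\begin{lema}\label{Lclt}
For $0\le k<n$, let $\xi_k=\xi_{k,n}$ be a function of the $(X_j,Y_j)$ with $|j-k|\le C\log n$.
Assume $|\xi_k|\le M_n\one\{|Y_k-y|\le Ch\}$ for a deterministic $M_n=\tO(1)$. Then, uniformly over
sets of indices $\mathcal K$,
\[
\Var\sum_{k\in\mathcal K}\xi_k=\sum_{k\in\mathcal K}\E\xi_k^2+|\mathcal K|\,\tO(h^2).
\]
If $(nh)^{-1}\sum_k\E\xi_k^2\to v$, then $(nh)^{-1/2}\sum_k(\xi_k-\E\xi_k)\to\mathcal N(0,v)$.
\end{lema}

\noindent{\bf Proof.}
The conditional density of $Y_k$ given the past is at most $\|\Phi\|_\infty$. Hence
$\E|\xi_k|=\tO(h)$, and $\E|\xi_k\xi_{k'}|=\tO(h^2)$ for $k\ne k'$. Use this for
$|k-k'|\le\log^2n$, and Section \ref{Smix} for larger lags. This proves the variance formula.

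Cut the indices into alternating blocks of lengths $\lceil n^{\varepsilon/4}\rceil$ and
$\lceil\log^2n\rceil$. By the variance formula, the short blocks contribute a variance $o(nh)$, and
the variances of the long blocks add up to $nh(v+o(1))$. The long blocks may be treated as
independent. By S1, their normalized sums are bounded by
$Cn^{\varepsilon/4}M_n/\sqrt{nh}\to0$. Lindeberg's theorem applies. \cqd

\noindent{\bf Proof of Lemma \ref{Lpilot}.}

\noindent\textbf{Step 1}: \emph{the anchor.} For a fixed anchor, $P$ is bounded and Lipschitz by
R1. So the $N_k$ and $\lm{WY_1}=Pr$ are tame on $[-R-1,R+1]$. Lemma \ref{Lemp} gives
$\hat N\approx N$ and $\lm{WY_1}_1\approx Pr$ on $I$. In particular $\hat d_\alpha\to d_\alpha$ in
probability.

By Lemma \ref{Lspec}, $d_{\alpha_0}>0$ for some $\alpha_0$. Since $\hat d_\alpha\le1$, with
probability tending to one the selected index is at most $2\alpha_0/d_{\alpha_0}$ and has a
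positive margin. There are finitely many such anchors, so it suffices to treat one fixed anchor with
$d_\alpha>0$.

The set $N(I)$ is compact in $\mathcal O$. With probability tending to one, for all $u\in I$, the
eigenvalues of $\Theta(\hat N(u))$ are matched one to one with those of $\Theta(N(u))$, each within
a third of the minimal gap. By continuity this matching does not depend on $u$. It defines the
permutation of the labels. Steps P and S commute with relabelling, so we take it to be the identity.

Simple eigenprojectors are locally smooth functions of $N$. Apply Lemma \ref{Lcalc} ii) on finitely
many subintervals of $I$, and use Lemma \ref{Lspec}. This gives $\tilde P\approx P$ on $I$, and then
\begin{equation}\label{D}
\check r\approx r,\qquad D^-:=\tilde P^{-1}P\approx\Id,\qquad
D^+:=\mathrm{Re}\big[P^{-1}H\hat H^{-1}\big]\tilde P\approx\Id\qquad\mbox{on }I .
\end{equation}
Also $U_1$ and $V_1$ are bounded by a constant, with probability tending to one.

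\noindent\textbf{Step 2}: \emph{moments of the substitutes.} By Section \ref{Smix} we may treat the
two stretches of data as independent. We condition on the first, so that $\tilde P$, $\hat H$ and
$\check r$ are fixed functions satisfying \eqref{D}. (This is legitimate, since every subsequence
has a further subsequence along which the bounds of Step 1 hold almost surely.)

By the definition of $P$, the measure $\E[U_{1,i}\one\{X_1=j\};\,Y_0\in dv]$ has density
$|I|^{-1}\one_I(v)D^-_{ij}(v)$. Row $j$ of $P^{-1}H$ is $(\varphi_kz_j^k)_k$. Hence
$\E[V_1\mid Y_0=u,X_1=j]$ is row $j$ of $\one_I(u)D^+(u)$. Put
$Q(u)=|I|^{-1}\int_ID^-(v)G(v,u)\,dv$. The Markov property gives
\begin{gather*}
\lm{U_0}=Q\one,\qquad\lm{U_0Y_1}=QAr,\qquad\E[U_0V_1]=\int_IQ(u)AD^+(u)\,du,\\
\lm{V_2}(u)=f(u)\int_IG(u,v)AD^+(v)\,dv .
\end{gather*}
Let $q_i(u)=|I|^{-1}\int_I\Phi(u-r_i(v))\,dv$ and $\omega(x)=\int_I\Phi(v-x)\,dv$. By \eqref{D} and
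Lemma \ref{Lcalc} i), up to errors that are uniformly $\tO(\eta)$ for $|u|\le R+1$, these four
quantities equal
\[
q,\qquad\diag(q)Ar,\qquad\diag\Big(\int_Iq\Big)A,\qquad f\diag\big(\omega(r_j)\big)A .
\]
The three functions in this list are tame. The moment condition of Lemma \ref{Lemp} ii) holds by
E2--E3, so their empirical versions are related to them by $\approx$. Lemma \ref{Lemp} i) gives
$\tilde A=A+\tO(\eta)$. By R2 and \eqref{slack}, $1/q_i=\tO(1)$ on $[-R,R]$. Lemma \ref{Lcalc} ii)
now yields $\tilde r\approx r$.

\noindent\textbf{Step 3}: \emph{the densities.} Let $\Phi_*=\kappa_{b'}*\Phi$. The conditional mean
of $\tilde\Phi(x)$ is
\[
\frac1{m|I|}\sum_{i,j}\int_ID^-_{ij}(v)\,\Phi_*\big(x+\check r_i(v)-r_j(v)\big)\,dv .
\]
The functions $\Phi_*,\Phi_*',\Phi_*''$ are bounded uniformly in $n$. By \eqref{D} and Lemma
\ref{Lcalc} ii), this mean is $\Phi_*(x)+\tO(\eta)$, uniformly in $x$. By the supremum bounds in
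\eqref{D}, its derivative is $\Phi_*'(x)+\tO(\eta^{1/2})$. Also $\Phi_*-\Phi=O(b'^s)=O(\eta)$ and
$\Phi_*'-\Phi'=O(b'^{s-1})=O(\eta^{1/2})$, since $s\ge2$.

The summands of $\tilde\Phi(x)$ have supremum norm and second moment at most $C/b'$. For
$\tilde\Phi'(x)$ the two bounds are $C/b'^2$ and $C/b'^3$. Both kinds of summands are Lipschitz in
$x$ with constant $C/b'^3$. Apply Lemma \ref{Lemp} i) on a grid of mesh $n^{-2}$ in
$[-\log n,\log n]$. The uniform deviations from the means are $\tO((nb')^{-1/2})=\tO(\eta)$ and
$\tO((nb'^3)^{-1/2})=\tO(b'^{s-1})$ respectively. This proves the claims on $\tilde\Phi$.

Finally, $|\tilde r|\le CR=o(\log n)$ on $[-R,R]$ with probability tending to one. So the
denominator of $\tilde f_j$ is $\omega(\tilde r_j)+\tO(\eta)$, and $1/\omega(r_j)=\tO(1)$ by R2.
Lemma \ref{Lcalc} ii) gives $\tilde f\approx f$. \cqd

\noindent{\bf Proof of Lemma \ref{Linfo}.}
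At $(y,r(y))$, every argument of $\Phi$ in \eqref{pic} is at most $CR$ in absolute value. By
\eqref{fj} and R2, $p\ge\frac12\exp(-(CR)^{c_0})$ on $[-R,R]$. Since $A$ is stochastic,
\[
\pi_c(y,r(y))\ge\tfrac12R^{-2l}\exp\big(-(2l+1)(CR)^{c_0}\big).
\]
Moreover $\pi_c$ and its derivatives in $(u,\theta)$ of order at most two are bounded by $C^l$. The
first claim follows from \eqref{slack}.

Differentiating \eqref{pic} gives $\nabla_\theta\pi_c(y,r(y))=p(y)\E_y[S\one\{Y_0^*\in c\}]$. Hence
$T^{(0)}=\mathcal E_n\bar S$, where
$\mathcal E_nF=\sum_c\E_y[F\mid Y_0^*\in c]\one\{Y_0^*\in c\}$ is a contraction of $L^2(\P_y)$.

We have $\sup_k\E_y|Y_k|^\delta<\infty$. For $k<0$ this holds because the weight defining $\P_y$ is
bounded, and for $k>0$ it follows from \eqref{drift}. So $Y_0^*$ falls outside the cubes with
$\P_y$-probability $O(lR^{-\delta})\to0$. Consequently $\mathcal E_nF\to F$ in $L^2(\P_y)$ for every
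bounded uniformly continuous function $F$ of finitely many $Y_k$. By density, $T^{(0)}\to\bar S$,
and so $J_n=p(y)\E_y[T^{(0)}T^{(0)T}]\to J(y)$.

Next,
\begin{equation}\label{var}
\E(g_0^TT^{(0)})^2=h\int\sum_c\big(g(x)^TT_c\big)^2\pi_c\big(y+hx,r(y+hx)\big)\,dx
=h\Big(\int g^TJ_ng+\tO(h)\Big).
\end{equation}
Lemma \ref{Lclt} gives the claims on $\Delta_n(g)$.

Suppose that $t^TJ(y)t=0$. Then $\E_y[t^TS\mid Y_{-L:-1},Y_1]=0$ for every $L$. By continuity this
means that
\[
\sum_jp_L(v,y)_j\;t_j\,\Phi'(z-r_j(y))=0\qquad\mbox{for all }v,z .
\]
Under I1 and I3, the vectors $p_L(v,y)$ span $\R^m$ for some $L$. Thus $t_j\Phi'\equiv0$ for each
$j$, and $t=0$. This argument does not require the $r_j(y)$ to be distinct. \cqd

\noindent{\bf Proof of Theorem \ref{T1}.}
We use the permutation of Lemma \ref{Lpilot}, which does not involve $y$.

\noindent\textbf{Step 1}: We show that, uniformly in $c$ and in $(u,\theta)$ in a fixed compact set,
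\begin{equation}\label{plug}
\tilde\pi_c-\pi_c=\tO(\eta),\qquad\nabla_\theta\tilde\pi_c-\nabla_\theta\pi_c=\tO(\eta^{1/2}).
\end{equation}
The integrand in \eqref{pic} is a sum of $m^{2l}$ products of $O(l)$ factors. With probability
tending to one, these factors and their estimates are bounded by a constant, and all arguments of
$\tilde\Phi$ lie in $[-\log n,\log n]$. Replacing the factors one at a time, the supremum bounds of
Lemma \ref{Lpilot} give the second estimate. They also show that replacing $(\tilde\Phi,\tilde A)$
by $(\Phi,A)$ in $\tilde\pi_c$ costs $\tO(\eta)$.

After this replacement, the integrand is a $C^2$ function of the $O(l)$ numbers
$\tilde f_j(v_{-l})$ and $\tilde r_j(v_k)$, with derivatives bounded by $C^l$. Expand it at the true
values. The second-order remainder is $\tO(\eta)$. Each first-order term is
$(\tilde r_j-r_j)(v_k)$, or $(\tilde f_j-f_j)(v_k)$ with $k=-l$, multiplied by a function that is
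tame in $v_k$, uniformly in the other variables. Integrate first in $v_k$ over the side of the cube.
By Lemma \ref{Lcalc} i) the result is $\tO(\eta)$. This proves \eqref{plug}.

\noindent\textbf{Step 2}: Since $\tilde r(y)-r(y)=\tO(\eta^{1/2})$, relation \eqref{plug} and Lemma
\ref{Linfo} give
\begin{equation}\label{TJ}
\max_c|\tilde T_c-T_c|=\tO(\eta^{1/2}),\qquad\tilde J(y)=J_n+\tO(\eta^{1/2}).
\end{equation}
In particular $\tilde J(y)$ converges in probability to the positive definite matrix $J(y)$.

\noindent\textbf{Step 3}: Put $K_h(u)=h^{-1}K((u-y)/h)$, $\epsilon_c=\hat\pi_c-\E\hat\pi_c$ and
$\bar\delta=\int K_h(r-\tilde r)=\tO(\eta^{1/2})$. Lemma \ref{Lclt} gives
$\sum_c\E|\epsilon_c|=\tO((nh)^{-1/2})$. We have $\E\hat\pi_c=\int K_h(u)\pi_c(u,r(u))\,du$. By
\eqref{plug} and Taylor's formula, the bracket in \eqref{est} equals
\[
\epsilon_c+\int K_h(u)\big[\pi_c(u,r(u))-\pi_c(u,\tilde r(u))\big]du+\tO(\eta)
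=\epsilon_c+\int K_h\,\dot\pi_c^T(r-\tilde r)+\tO(\eta),
\]
where $\dot\pi_c(u)=\nabla_\theta\pi_c(u,r(u))$.

The function $K_h(u)[\dot\pi_c(u)-\dot\pi_c(y)]$ is $\tO(1)$. It has Lipschitz constant $\tO(1/h)$
and is supported in an interval of length $O(h)$, so its total variation is $\tO(1)$. By Lemma
\ref{Lcalc} i), the bracket equals $\epsilon_c+\dot\pi_c(y)^T\bar\delta+\tO(\eta)$, uniformly in
$c$. Therefore
\[
\hat r_n(y)-r^h(y)=\tilde J(y)^{-1}\sum_c\tilde T_c\epsilon_c
+\Big(\tilde J(y)^{-1}\sum_c\tilde T_c\dot\pi_c(y)^T-\Id\Big)\bar\delta+\tO(\eta).
\]
Since $\sum_cT_c\dot\pi_c(y)^T=J_n$, relation \eqref{TJ} shows that the middle term is $\tO(\eta)$.
It also shows that the first term is $J_n^{-1}\sum_cT_c\epsilon_c+\tO(\eta^{1/2}(nh)^{-1/2})$.

Define the vector $\Delta_n$ by $t^T\Delta_n=\Delta_n(Kt)$ for $t\in\R^m$. Lemma \ref{Linfo} and the
Cram\'er--Wold device give $\Delta_n\to\mathcal N(0,\|K\|_2^2J(y))$. By \eqref{slack},
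\begin{equation}\label{lin}
\sqrt{nh}\,\big(\hat r_n(y)-r^h(y)\big)=J(y)^{-1}\Delta_n+o_\P(1),
\end{equation}
and the theorem follows. \cqd

\noindent{\bf Proof of Lemma \ref{Lgenie}.}
Fix $a$ and $j\ge2$. Put $F_j=\E[S^a\mid Y_{-j:j}]$ and $F_j^+=\E[S^a\mid Y_{-j:j},X_{-j},X_j]$. We
use the versions given by Bayes' formula. They are bounded, continuous in $Y_{-j:j}$, and valid under
every $\P_u$. By the Markov property, $F_j^+=\E[S^a\mid Y;\,X_k,|k|\ge j]$. Conditioning on
$\mathcal G$ is a contraction for $\|\cdot\|_h$, since $Y_0$ is $\mathcal G$-measurable. So, once
$j_n\ge j$,
\begin{equation}\label{tri}
\|\E[S^M\mid\mathcal G]-T^{(0)}\|_h\le\|S^M-S^a\|_h+\|F_j^+-F_j\|_h+\|F_j-T^{(0)}\|_h .
\end{equation}

The laws under $\P_u$ and $\P_y$ of the coordinates other than $Y_0$ differ by $O(|u-y|)$ in total
variation. Indeed, the weight defining $\P_u$ is Lipschitz in $u$ near $y$, and the law of $Y_1$
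given $X_1$ moves by at most $|r(u)-r(y)|\int|\Phi'|$, where $\int|\Phi'|\le I_\Phi^{1/2}$. Also
$T^{(0)}$ is bounded by $\tO(1)$ and does not involve $Y_0$. By dominated convergence and Lemma
\ref{Linfo}, the right-hand side of \eqref{tri} therefore tends to $(2C_0p(y))^{1/2}$ times
\[
\|\ell-\ell_a\|_{L^2(\Phi)}+\|F_j^+-F_j\|_{L^2(\P_y)}+\|F_j-\bar S\|_{L^2(\P_y)} .
\]
By martingale convergence, the limit of the last term as $j\to\infty$ is at most
$\|\ell-\ell_a\|_{L^2(\Phi)}$. Since $a$ is arbitrary, it remains to show that $F_j^+-F_j\to0$
$\P_y$-almost surely.

Put $A_k=AG(Y_{k-1},Y_k)$. As a function of $i$,
\begin{equation}\label{post}
\P(X_1=i\mid Y_{-j:j},X_{-j}=i',X_j=i'')\ \propto\ (A_{-j+1}\cdots A_1)_{i'i}\,(A_2\cdots A_j)_{ii''}.
\end{equation}
Birkhoff's contraction coefficient is submultiplicative and at most $1$ on non-negative matrices
without a zero row or column. For a positive matrix it equals $(1-\sqrt\phi)/(1+\sqrt\phi)$, where
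$\phi$ is the smallest cross-ratio of the entries; see \cite[Chapter 3]{Sen}.

Let $A^{k_0}$ have positive entries. Whenever $k_0+1$ consecutive observations lie in $[-1,1]$, the
corresponding product of $k_0$ matrices $A_k$ has coefficient at most a constant smaller than $1$. By
ergodicity this happens infinitely often in both directions of time. The same holds under $\P_y$,
because the laws of $\{Y_k\}_{k<0}$ and of $\{Y_k\}_{k>0}$ under $\P_y$ are each absolutely continuous
with respect to the stationary ones.

Hence both products in \eqref{post} are eventually positive, and their cross-ratios tend to $1$. So
the oscillation of \eqref{post} in $(i',i'')$ tends to $0$. Since $\P(X_1=i\mid Y_{-j:j})$ is an
average of these probabilities, $F_j^+-F_j\to0$. \cqd

\noindent{\bf Proof of Theorem \ref{T2}.}
By Lemma \ref{Lerg}, starting the perturbed chain from the unperturbed invariant law changes its law
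by $o(1)$ in total variation. This changes the likelihood ratio by $o(1)$ in $L^1$, so it suffices to
prove i) for this starting law. Let $M=\lceil\log n\rceil$.

\noindent\textbf{Step 1}: \emph{complete data.} Let $a_k$ be the component of index $X_{k+1}$ of
$(nh)^{-1/2}g_k$. The likelihood ratio of $(X,Y)_{0:n}$ is
\[
\Lambda_n=\prod_{k=0}^{n-1}\frac{\Phi(e_{k+1}-a_k)}{\Phi(e_{k+1})}=\prod_k(1+\zeta_k/2)^2,\qquad
\zeta_k=2\Big(\frac{\Phi(e_{k+1}-a_k)}{\Phi(e_{k+1})}\Big)^{1/2}-2 .
\]
By Lemma \ref{Lclt}, $I_\Phi\sum_ka_k^2\to\sigma_+^2:=I_\Phi\int g^T\diag(f(y))\,g$ in $L^2$.

By R1 the location family of $\Phi$ is differentiable in quadratic mean \cite[Lemma 7.6]{vdV}. Hence
$\sum_k\E(\zeta_k-a_k\ell_M(e_{k+1}))^2\to0$. The variables $a_k\ell_M(e_{k+1})$ are martingale
differences bounded by $CM/\sqrt{nh}\to0$. It follows that $\max_k|\zeta_k|\to0$ and
$\sum_k\zeta_k^2\to\sigma_+^2$ in probability. Given $X_{k+1}$ and the past, the mean of $\zeta_k$ is
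$-1/4$ times that of $\zeta_k^2$. So
$\sum_k\zeta_k=\sum_ka_k\ell_M(e_{k+1})-\sigma_+^2/4+o_\P(1)$. Expanding the logarithm,
\begin{equation}\label{LANc}
\log\Lambda_n=Z-\tfrac12\sigma_+^2+o_\P(1),\qquad Z=\sum_ka_k\ell_M(e_{k+1}),\qquad
\E Z^2\to\sigma_+^2 .
\end{equation}

\noindent\textbf{Step 2}: \emph{revealing a few regimes.} Let $0=n_0<n_1<\cdots$ list the multiples
of $M$ smaller than $n$, followed by $n$. Let $\mathcal G_n$ be generated by $Y_{0:n}$ and the
$X_{n_\nu}$. Write $S_k^M$ for the shift of $S^M$ by $k$. Since $\E Z=0$, the variable
$\sqrt{nh}\,(\E[Z\mid\mathcal G_n]-\Delta_n(g))$ is the centred sum of
\[
\xi_k=g_k^T\big(\E[S_k^M\mid\mathcal G_n]-T^{(k)}\one\{l\le k\le n-l\}\big).
\]
By the Markov property, for $n_\nu\le k<n_{\nu+1}$ the conditional expectation depends only on the
times $n_\nu,\ldots,n_{\nu+1}$. So Lemma \ref{Lclt} applies.

The numbers $h^{-1}\E\xi_k^2$ are uniformly bounded, by Jensen's inequality and \eqref{var}. By Lemma
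\ref{Lgenie} they tend to $0$ uniformly over the $k$ at distance at least $\sqrt M$ from all the
$n_\nu$. The remaining indices form a vanishing proportion. Hence
\begin{equation}\label{proj}
\E[Z\mid\mathcal G_n]-\Delta_n(g)\to0\quad\mbox{in }L^2 .
\end{equation}

\noindent\textbf{Step 3}: \emph{the hidden part.} Let $Z_\nu$ be the part of $Z$ with
$n_\nu\le k<n_{\nu+1}$. Given $\mathcal G_n$, the $Z_\nu$ are independent, and they are bounded by
$CM^2/\sqrt{nh}\to0$. Put $v_\nu=\Var(Z_\nu\mid\mathcal G_n)$. By \eqref{LANc}, \eqref{proj} and Lemma
\ref{Linfo}, $\E\sum_\nu v_\nu\to\sigma_+^2-\sigma_g^2$.

Each $v_\nu$ depends only on its own block and lies in $[0,CM^4/(nh)]$. Section \ref{Smix} therefore
gives
\[
\Var\sum_\nu v_\nu\le C\log^2n\;\frac{M^4}{nh}\;\E\sum_\nu v_\nu+o(1)\to0 .
\]
By Lindeberg's theorem, the conditional law of $Z-\E[Z\mid\mathcal G_n]$ given $\mathcal G_n$ converges
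weakly, in probability, to the law of $D\sim\mathcal N(0,\sigma_+^2-\sigma_g^2)$.

\noindent\textbf{Step 4}: \emph{observed data.} The observed likelihood ratio is
$\bar\Lambda_n=\E[\Lambda_n\mid Y_{0:n}]$. For $B>0$, put
$\Psi_B(x)=\E\min\{B,\exp(x+D-\sigma_+^2/2)\}$. The function $\min\{B,e^x\}$ is bounded and Lipschitz.
So \eqref{LANc}, \eqref{proj} and Step 3 give
\[
\E[\min\{B,\Lambda_n\}\mid\mathcal G_n]-\Psi_B(\Delta_n(g))\to0\quad\mbox{in }L^1 .
\]
Since $\Delta_n(g)$ is a function of $Y_{0:n}$, the same holds with $Y_{0:n}$ in place of
$\mathcal G_n$. Using $\E\Lambda_n=1$, we obtain
\[
\limsup_n\E\big|\bar\Lambda_n-\Psi_B(\Delta_n(g))\big|\le1-\int\Psi_B\,d\mathcal N(0,\sigma_g^2).
\]
As $B\to\infty$, $\Psi_B(x)$ increases to $\exp(x-\sigma_g^2/2)$, uniformly on compact sets, and the
right-hand side tends to $0$. Thus $\bar\Lambda_n=\exp(\Delta_n(g)-\sigma_g^2/2)+o_\P(1)$. Since
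$\Delta_n(g)$ is tight, this proves i).

\noindent\textbf{Step 5}: \emph{consequences.} By linearity in $g$ and Lemma \ref{Linfo},
$(\Delta_n,\Delta_n(g))$ is asymptotically Gaussian with cross-covariance $J(y)\int Kg$. By \eqref{lin}
and Le Cam's third lemma, under $\P_{n,g}$ the limit law in Theorem \ref{T1} is shifted by $\int Kg$.
This shift equals $\sqrt{nh}\,(r_g^h(y)-r^h(y))$, which proves ii).

For iii), restrict to $g=Kt$ with $t\in\R^m$. By i), these experiments are locally asymptotically
normal with information matrix $\|K\|_2^2J(y)$, and
$\sqrt{nh}\,(r_g^h(y)-r^h(y))=\|K\|_2^2\,t$. The convolution and local minimax theorems
\cite[Theorems 3.11.2 and 3.11.5]{vdVW} give the two assertions, with the Gaussian law of covariance
$\|K\|_2^4\big(\|K\|_2^2J(y)\big)^{-1}=\|K\|_2^2J(y)^{-1}$. \cqd

\end{document}
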